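\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ext}{\mathsf{Extraction}}
\newcommand{\COUNT}{\mathsf{COUNT}}
\newcommand{\Bin}{\mathsf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{A Short Proof of Robustness for Segment-based Multi-bit Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-bit watermark lets the provider of a large language model (LLM) trace a
generated text to the user who requested it. For their segment-based watermark,
Qu et al.\ state a bound on the probability that extraction fails after at most
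$\eta$ edits. Their proof uses recurrences to compute the error of a random model
in which exactly $2\eta$ bigrams are added and exactly $2\eta$ are removed. It
does not show that this is the worst case.

We give a short proof by a reflection argument, with no recurrence and no formula
for the error. The statement needs a correction, because as printed it is false.
We prove the same bound, in the same model and for all parameters, conditional on
the event that no wrong value outscores the embedded one in the \emph{unedited}
text. Without conditioning, the bound holds up to an explicit additive term. Two
counterexamples show that neither the condition nor the random model can simply
be dropped.
\end{abstract}

\section{Introduction}

Text produced by an LLM can be used for fraud or disinformation, and a provider
may need to find the account from which it came. A multi-bit watermark serves
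this purpose by hiding a message $K$, such as an account number, in the output
$S$. The text may be changed before anyone examines it, so $K$ should also be
recoverable from an edited copy $S'$.

Qu et al.~\cite{qu} encode $K$ as $n$ segments with a code that corrects $t$
errors, and let each bigram of the text vote on one segment. Their main theorem
\cite[Theorem~4.1]{qu} asserts that, if $S'$ is within edit distance $\eta$ of
$S$, then
\begin{equation}\label{eq:printed}
 \Pr(\Ext(S')\ne K)\;\le\;
 \varepsilon(\eta):=1-\sum_{i=0}^{t}p_i^{(n)}(2\eta,2\eta,\bc,\bd).
\end{equation}
Here $\bc$ and $\bd$ list the numbers of votes and of green votes in the segments
of $S$, and $p_i^{(n)}(x,y,\bc,\bd)$ is the probability of losing $i$ segments
when $x$ random votes are added and $y$ are removed.

\medskip\noindent
\textbf{Limitations of the existing proof.}
The proof in \cite[Appendix~A]{qu} notes that $\eta$ edits give $x,y\le 2\eta$ and
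substitutes $x=y=2\eta$. The remainder derives a formula for one segment and two
recurrences for $p_i^{(n)}$. These calculations evaluate the right side
of~\eqref{eq:printed}, but they do not justify the substitution. That step needs
the error to grow with $x$ and $y$, which is not always so: noise can repair a
segment that was wrong to begin with. We know of no other proof of the theorem.

\medskip\noindent
\textbf{Our work.}
We compare the two sides of~\eqref{eq:printed} directly and evaluate neither. The
comparison rests on one observation: if a value starts in the lead, further noise
cannot increase its chance of winning. Our contributions are the following.
\begin{itemize}
\item We prove~\eqref{eq:printed} in the random model of~\cite{qu}, with its right
side unchanged and for all parameters, given that the embedded values lead or tie
before editing. The proof is one reflection and one coupling. It covers every
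$x,y\le2\eta$. For $x=y=2\eta$, the case that the argument of~\cite{qu}
establishes, it needs no conditioning.
\item We show that the theorem cannot be proved at its literal strength. Without
the conditioning, \eqref{eq:printed} can fail even when $S'=S$. Outside the random
model, an attacker with no key can cause failure with probability above $1/5$
while $\varepsilon(\eta)$ is arbitrarily small.
\end{itemize}

\section{Background and Related Work}

\subsection{Zero-bit watermarking}
Kirchenbauer et al.~\cite{kgw} use the previous token to select a pseudo-random
\emph{green list} and favor its members during generation. Zhao et
al.~\cite{zhao} prove edit robustness for such schemes from the fact that one edit
affects only a bounded number of scored positions. Their definition of security
conditions on the watermark being detected in the unedited text. Our conditioning
is a multi-bit analogue of theirs. It is also known that repeated $n$-grams spoil
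the independence of the scores~\cite{fernandez,reliability}, and our second
counterexample uses this effect.

\subsection{Multi-bit watermarking}
Fernandez et al.~\cite{fernandez} score every candidate message, whereas Yoo et
al.~\cite{yoo} assign each token to a short part of the message. The scheme
of~\cite{qu} combines the two ideas and adds error correction.

\medskip\noindent
\textbf{Differences from later guarantees.}
PURA~\cite{pura} and UniCoMark~\cite{unicomark} come with recovery bounds under
attack, in models where the disturbed positions act as unbiased noise.
CertMark~\cite{certmark} bounds the probability of a wrong answer from a decoder
that may abstain. These results concern other schemes and do not
give~\eqref{eq:printed}.

\subsection{Background on codes and correlation}
We use two standard facts.

\medskip\noindent
\textbf{Reed--Solomon codes~\cite{rs}.}
An $(n,k,t)_{2^m}$ code maps a message $K\in\{0,1\}^{km}$ to a word $E$ of $n$
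symbols from an alphabet of size $2^m$. Its bounded-distance decoder returns $K$
exactly when the received word differs from $E$ in at most $t$ places.

\medskip\noindent
\textbf{Harris's inequality~\cite{harris}.}
An event determined by finitely many independent bits is \emph{decreasing} if it
is preserved when ones are changed to zeros. Any two decreasing events satisfy
$\Pr(A\cap B)\ge\Pr(A)\Pr(B)$.

\section{Problem Formulation}

\subsection{Problem definition}
We recall the scheme of~\cite{qu}. The message $K$ is encoded as
$E=(E[1],\dots,E[n])$, and a secret map $M$ assigns a segment to each token of the
vocabulary $V$. For each token $u$ and each of the $2^m$ values $v$, a keyed hash
of $(u,v)$ selects a green list of $|V|/2$ tokens. After a token $u$, the generator
adds a bias $\delta$ to the logits in the green list of $(u,E[M[u]])$.

\begin{definition}[Votes and extraction]
Each occurrence of a bigram $(u,u')$ in a text is a \emph{vote} in segment $M[u]$.
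Its \emph{mark} for the value $v$ is $1$ if $u'$ is in the green list of $(u,v)$,
and $0$ otherwise. The \emph{count} $\COUNT[j][v]$ is the sum of the marks for $v$
in segment $j$. The function $\Ext$ elects a value of largest count in each
segment and decodes the resulting word.
\end{definition}

No rule for ties is specified in~\cite{qu}. We break them by a uniformly random
ranking of the values, drawn independently for each segment.

In the unedited text $S$, let $c_j$ be the number of votes in segment $j$ and let
$d_j=\COUNT[j][E[j]]$. All probabilities are taken with $\bc=(c_j)$ and
$\bd=(d_j)$ fixed. Let $\G_j$ be the event that $\COUNT[j][v]\le d_j$ in $S$ for
every $v$. We call $S$ \emph{well marked} if $\G=\bigcap_j\G_j$ occurs. The
provider can test this before releasing the text.

\subsection{Edit model}
An edit inserts, deletes or substitutes one token. Given a sequence of edits from
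$S$ to $S'$, let $y$ be the number of votes of $S$ that it removes, and let $x$ be
the number of votes of $S'$ that it adds. The calculation in~\cite{qu} treats these
votes by the following idealization, which we state explicitly.

\begin{assumption}[Random model]\label{ass}
Given $x$ and $y$, the following choices are mutually independent.
\begin{enumerate}
\item[(i)] On the original votes, the marks for values other than the embedded one
are independent fair bits.
\item[(ii)] The removed votes form a uniformly random $y$-subset of the original
votes.
\item[(iii)] Each added vote falls in a uniformly random segment and has
independent fair marks for all values.
\end{enumerate}
\end{assumption}

\section{Methodology}

\subsection{Proof insights}

\subsubsection{Insights from previous works}
From~\cite{qu} we keep the count $x,y\le 2\eta$ and the reduction to the number of
wrong segments. Two classical ideas replace the rest. The first is that, among
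symmetric rules for selecting the best of several populations, choosing the
largest statistic is optimal; see Bahadur and Goodman~\cite{bg}. This suggests
that an election held after extra noise should not be more reliable. The second is
the exchange of two paths after their first meeting, as in the reflection
principle and the work of Karlin and McGregor~\cite{km}. We borrow these ideas but
use no theorem from either paper.

\subsubsection{Key idea of our proof}
Suppose that adding or removing one more vote takes the election from a wrong
value $v$ and gives it to the embedded value. If the embedded value began in the
lead, the two counts must have been equal at some earlier moment. Exchanging their
roles from that moment on gives an outcome, at least as likely, in which the extra
change takes the election from the embedded value and gives it to $v$. So the
change harms at least as often as it helps, and we may pad any attack until
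$x=y=2\eta$.

\subsection{Theoretical robustness analysis}
The bound is expressed through the following quantity from~\cite{qu}.

\begin{definition}\label{def:p}
A segment is \emph{lost} if its embedded value is not the unique value of largest
count. For $y\le\sum_jc_j$, let $p_i^{(n)}(x,y,\bc,\bd)$ be the probability that
exactly $i$ segments are lost after $x$ additions and $y$ removals under
Assumption~\ref{ass}.
\end{definition}

\begin{theorem}\label{thm}
Let $S$ carry the message $K$ under an $(n,k,t)_{2^m}$ code, with arbitrary $\bc$
and $\bd$. Let $S'$ be obtained from $S$ by at most $\eta$ edits, where
$2\eta\le\sum_jc_j$ so that $\varepsilon(\eta)$ is defined. Under
Assumption~\ref{ass},
\begin{equation}\label{eq:main}
 \Pr\bigl(\Ext(S')\ne K\mid S\text{ is well marked}\bigr)
 \;\le\;1-\sum_{i=0}^{t}p_i^{(n)}(2\eta,2\eta,\bc,\bd).
\end{equation}
Without conditioning,
\begin{equation}\label{eq:uncond}
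 \Pr(\Ext(S')\ne K)\le\varepsilon(\eta)+\gamma,\qquad
 \gamma=(2^m-1)\sum_{j=1}^n\Pr\bigl(\Bin(c_j,\tfrac12)>d_j\bigr),
\end{equation}
where $\Bin$ denotes a binomial variable. The term $\gamma$ vanishes if $\bd=\bc$,
and it can be omitted if $x=y=2\eta$.
\end{theorem}

Appendix~\ref{app:proof} contains the proof, and Appendix~\ref{app:counter} the
counterexamples to the unrestricted statement.

\medskip\noindent
\textbf{The robust bound.}
Although the proof needs no formula for $p_i^{(n)}$, we record one to confirm that
our bound is the number computed in~\cite{qu}. Let $f_j(a,b)$ be the probability
that segment $j$ is not lost when it gains $a$ votes and loses $b$. Given the
numbers $x_j,y_j$ of additions and removals in each segment, the segments are
independent, so
\begin{equation}\label{eq:gf}
 \sum_i p_i^{(n)}(x,y,\bc,\bd)\,z^i
 =\mathbb{E}\prod_{j=1}^n\bigl(f_j(x_j,y_j)+(1-f_j(x_j,y_j))\,z\bigr).
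\end{equation}
Splitting off the last factor gives the recurrences of~\cite{qu}. Hence their
\emph{robust bound}, the largest $\eta$ with $\varepsilon(\eta)\le\alpha$,
guarantees error at most $\alpha$ for well-marked text in the random model. Without
conditioning it guarantees $\alpha+\gamma$. For example, with their default code
$(6,4,1)_{2^5}$, and with $c_j=33$ and $d_j\ge30$ for all $j$, we have
$\gamma\le6\cdot31\cdot562/2^{33}<1.3\cdot10^{-5}$. They use $\alpha=10^{-3}$.

\section{Conclusion}
The robustness bound of Qu et al.\ follows from the fact that noise does not help
an initial leader, and one reflection proves this fact. The argument also
identifies the scope of the bound: it applies to well-marked text under random
changes to the votes. It is not a guarantee against every attacker within the edit
budget.

\appendix

\section{Proof of Robustness Theorem~\ref{thm}}\label{app:proof}

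\paragraph{Proof Sketch.}
We show by reflection that one more addition or removal cannot help an initial
leader. We then pad the attack to $x=y=2\eta$ and compare the segments one by one.

\begin{lemma}\label{lem}
Consider one segment with $c$ original votes under Assumption~\ref{ass}. Condition
on the initial counts of all values, and suppose that none exceeds the count of the
embedded value. Then the probability that the embedded value is elected after $a$
additions and $b\le c$ removals is nonincreasing in $a$ and in $b$.
\end{lemma}

\begin{proof}
Call the embedded value $0$. Let $W$ be the value elected after $b$ removals and
$a$ additions. Let $W'$ be the value elected, with the same ranking, after one more
change: either a new vote $e$ is added, or a random surviving original vote $e$ is
removed. It suffices to show that, for each $v\ne0$,
\begin{equation}\label{eq:swap}
 \Pr(W=v,\ W'=0)\le\Pr(W=0,\ W'=v),
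\end{equation}
since summing over $v$ and adding $\Pr(W=W'=0)$ gives $\Pr(W'=0)\le\Pr(W=0)$.

List the original votes in random order and remove them from the front. Given the
initial counts, the mark sequences of the different values are independent, and
each is uniform among the sequences with its sum. Follow each count through the $b$
removals and then the $a$ additions. The resulting paths are independent Markov
chains with a common transition rule. At a removal from $s$ votes, a count $h$
falls by one with probability $h/s$; at an addition, it rises by one with
probability $\frac12$; otherwise it stays. Given the paths, the marks of $e$ are
independent. The mark for $u$ is $1$ with probability $\theta_u$, where
$\theta_u=\frac12$ if $e$ is new, and $\theta_u$ is the count of $u$ at time $b$
divided by $c-b$ if $e$ is original.

An outcome consists of the paths, the marks of $e$, and the ranking. Take one with
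$W=v$ and $W'=0$. The lead of $0$ over $v$ starts nonnegative, ends nonpositive,
and moves by at most one per step. So there is a first time $\tau$ at which it is
zero. Exchange $0$ and $v$ in the paths from time $\tau$ on, in the marks of $e$,
and in the ranking. The new outcome has $W=0$ and $W'=v$. It has the same $\tau$,
so the map is injective.

The probability of the paths is unchanged, being a product of the same transition
probabilities, and so is that of the ranking. The probability of the marks of $e$
is unchanged if $e$ is new or $\tau\le b$, because then $\theta_0$ and $\theta_v$
are exchanged too. In the remaining case they are unchanged and
$\theta_0>\theta_v$. Since removing $e$ made $0$ overtake $v$, its marks were $0$
for the value $0$ and $1$ for $v$. The exchange therefore replaces the factor
$(1-\theta_0)\theta_v$ by the larger factor $\theta_0(1-\theta_v)$. This
proves~\eqref{eq:swap}.
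\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Step I: padding.}
An edit removes at most two bigrams and adds at most two, so $x,y\le2\eta$. Fix $x$
and $y$, and let $x_j,y_j$ be the numbers of additions and removals in segment $j$.
Add $2\eta-x$ further random votes and remove $2\eta-y$ further random original
votes. The totals $x_j^+\ge x_j$ and $y_j^+\ge y_j$ have the law used to define
$p_i^{(n)}(2\eta,2\eta,\bc,\bd)$. All these numbers are independent of $\G$, and we
condition on them.

\emph{Step II: one segment.}
We have
\begin{align*}
 \Pr(E[j]\text{ is elected from }S'\mid\G_j)
 &\ge\Pr(E[j]\text{ is elected after padding}\mid\G_j)\\
 &\ge\Pr(\text{segment $j$ is not lost after padding}\mid\G_j)\\
 &\ge\Pr(\text{segment $j$ is not lost after padding}).
\end{align*}
The first inequality is Lemma~\ref{lem}, averaged over the initial counts. The
second holds because a unique leader is elected. The third is Harris's inequality:
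once the removed votes and the marks for $E[j]$ are fixed, both ``not lost'' and
$\G_j$ are decreasing in the other marks, and $\Pr(\G_j)$ does not depend on what
was fixed.

\emph{Step III: all segments.}
The segments are independent, and they remain so given $\G=\bigcap_j\G_j$. By
Step~II, we can couple the actual attack conditioned on $\G$ with the unconditioned
padded attack so that every segment extracted wrongly in the first is lost in the
second. Extraction fails only if more than $t$ segments are wrong. Averaging over
the numbers fixed in Step~I gives~\eqref{eq:main}.

Finally, a union bound over segments and wrong values gives $1-\Pr(\G)\le\gamma$,
which proves~\eqref{eq:uncond}. If $\bd=\bc$, every term of $\gamma$ is zero. If
$x=y=2\eta$, there is no padding, and~\eqref{eq:printed} holds because every wrongly
extracted segment is lost.
\end{proof}

\section{Analysis of the Statement in Qu et al.~\cite{qu}}\label{app:counter}

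This section is not used in the proof. It shows that~\eqref{eq:printed} fails
without the hypotheses of Theorem~\ref{thm}. Both examples run the actual scheme
with greedy decoding, the default code $(6,4,1)_{2^5}$, and an ideal hash, so that
distinct inputs receive independent uniform green lists. The vocabulary is large
and has size divisible by $6$. The map $M$ is a uniformly random balanced map, which
is what the scheme produces from equal token frequencies.

\begin{proposition}[The conditioning cannot be dropped]
For every $\alpha>0$ there is an instance with $\eta=2$ and $S'=S$ in which
Assumption~\ref{ass} holds, $\varepsilon(2)<\alpha$, and~\eqref{eq:printed} fails.
\end{proposition}

\begin{proof}
Take an LLM that prefers one fixed sequence of distinct tokens by a logit gap larger
than $\delta$. The text does not depend on the hash, so all marks are independent
fair bits. We may therefore condition on
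\[
 (c_1,d_1)=(1,0),\qquad
 (c_j,d_j)=\bigl(N,\lfloor (N+z\sqrt N)/2\rfloor\bigr)\quad(2\le j\le6),
\]
and Assumption~\ref{ass} holds with $x=y=0$. Fix $z>0$ and let $N\to\infty$. Put
$\rho=1-\Phi(z)^{31}$, where $\Phi$ is the standard normal distribution function.
By the central limit theorem, after at most four additions and four removals, the
probabilities that a segment $j\ge2$ is wrong and that it is lost both tend to
$\rho$. Thus each side of~\eqref{eq:printed} has a limit of the form
\[
 \Pr(\Bin(5,\rho)\ge2)+(1-\sigma)\Pr(\Bin(5,\rho)=1),
\]
where $\sigma$ is the limiting probability of success in segment $1$.

On the left side, success requires all $31$ wrong values to have mark $0$ and the
embedded value to win the tie. Hence $\sigma=2^{-36}$. On the right side, the
removals miss segment $1$ with probability tending to $1$. It then suffices that
all four added votes fall in segment $1$ with mark $1$ for $E[1]$, and that each
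wrong value scores at most $3$ out of $5$. Hence
$\sigma\ge12^{-4}(13/16)^{31}>2^{-26}$. So the left side exceeds the right for large
$N$. Both limits are at most $5\rho$, which is below $\alpha$ for large $z$.
\end{proof}

\begin{proposition}[The random model cannot be dropped]
There are instances with $\bd=\bc$, so that $S$ is always well marked, in which
$\varepsilon(\eta)$ is arbitrarily small, while appending a fixed string of $\eta$
tokens makes extraction fail with probability above $1/5$.
\end{proposition}

\begin{proof}
Reserve two tokens $u_1,u_2$ that are not in the prompt. Take an LLM that gives equal
logits to all unreserved tokens not yet seen, and logits lower by more than $\delta$
to the others. Its output consists of distinct green tokens, so $\bd=\bc$. Each step
consults a new green list, so the text is independent of $M$. The lists of the wrong
values, and those of $u_1$ and $u_2$, are never consulted. For even $N$, generate
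$6N+1$ tokens and condition on $\bc=(N,\dots,N)$. Then $M[u_1]\ne M[u_2]$ with
probability at least $5/6$.

The attacker appends $N/2+4$ copies of $u_1$ and then $N/2+4$ copies of $u_2$, so
$\eta=N+8$. Suppose $M[u_1]\ne M[u_2]$, and consider segment $M[u_1]$. With
probability $\frac12$, the vote $(u_1,u_1)$ has mark $0$ for the embedded value, whose
count is then at most $N+2$. Independently, with probability at least $\frac14$ each,
a wrong value has initial count at least $N/2$ and mark $1$ on $(u_1,u_1)$. Its count
is then at least $N+3$. The same holds independently in segment $M[u_2]$. Two
segments are therefore wrong with probability at least
\[
 \tfrac56\cdot\tfrac14\bigl(1-(3/4)^{31}\bigr)^2>\tfrac15 .
\]

In the random model with $x=y=2N+16$, the law of large numbers shows that each segment
gains and loses $N/3+o(N)$ votes. The embedded value then has count $5N/6+o(N)$ and
every other value has count $N/2+o(N)$, in probability. Hence
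$\varepsilon(N+8)\to0$.
\end{proof}

\end{document}
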